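\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=26mm]{geometry}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\sd}{{\rm sd}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Kullback--Leibler efficiency of information criteria\\ for non-normalized models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information criteria NCIC and SMIC select among non-normalized models without computing normalization constants, but they target discrepancies other than the Kullback--Leibler divergence.
We determine what this change of target costs for nested exponential families spanned by Laplace eigenfunctions on a compact $d$-dimensional manifold.
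The benchmark is the Kullback--Leibler loss of the best maximum likelihood fit, which AIC attains asymptotically.
The model selected by SMIC loses at most a factor $1+2/d$.
With $\nu$ noise samples per observation, NCIC loses at most a factor $1+\sup q/(\nu n)$, where $q$ and $n$ are the data and noise densities.
Both constants are attained along subsequences for generic $q$.
Changing the penalty of SMIC reduces its factor to $\sqrt{1+2/d}$, and no deterministic penalty does better.
In contrast, reweighting the increments of the score matching objective gives a closed-form criterion with Akaike's penalty and factor one.
\end{abstract}

\section{Introduction}
A statistical model is called non-normalized when it is specified as
\[
p(x\mid\theta)=\frac{\widetilde p(x\mid\theta)}{Z(\theta)},\qquad Z(\theta)=\int\widetilde p(x\mid\theta)\,{\rm d}x,
\]
and one wishes to avoid evaluating $Z(\theta)$.
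Such models can be fitted by noise contrastive estimation \citep[NCE;][]{GH} or by score matching \citep{H}.
For choosing among them, \cite{MUH} introduced the criteria NCIC and SMIC, which estimate the discrepancies minimized by these two methods.
They set aside criteria for the Kullback--Leibler discrepancy, because those involve $Z(\theta)$.
This raises a question: \emph{how much worse, in Kullback--Leibler divergence, is the model selected by NCIC or SMIC than the one selected by AIC?}

For AIC \citep{Akaike}, the relevant property is the asymptotic efficiency of \cite{Shibata}: when no candidate is true, the selected model is asymptotically as good as the best candidate.
For likelihood methods in growing exponential families, see \cite{BS}, \cite{Castellan} and, on manifolds, \cite{KN}.
Work on non-normalized models has concentrated on estimation.
Asymptotic variances in a given model were studied by \cite{RC}, \cite{Uehara}, \cite{KHR}, \cite{NY} and \cite{Miyatake}.
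Kullback--Leibler bounds for score matching were obtained by \cite{Sri}, \cite{KHR} and \cite{Fan} by transfer from a stronger loss; they do not identify the constant relative to AIC.
The closest ideas come from series estimation.
\cite{Efromovich} estimated a function and its derivatives simultaneously with sharp minimax constants, and \cite{CM} observed numerically that the best truncation levels for a function and its derivative nearly agree.
We know of no earlier answer to the question above.

We answer it for harmonic exponential families \citep{Beran,CW} on any compact manifold of dimension $d$ without boundary.
These families extend the von Mises and Fisher--Bingham models of directional statistics.
The table lists the exact worst-case asymptotic ratio of the Kullback--Leibler loss of the selected model to that of the best maximum likelihood fit.

\begin{center}
\begin{tabular}{|l|c|c|}\hline
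Criterion & Ratio & Theorems\\ \hline
AIC (needs normalization) & $1$ & \ref{th_nce}\\
${\rm NCIC}_1$, ${\rm NCIC}_2$ & $1+\sup q/(\nu n)$ & \ref{th_nce}, \ref{th_sharp}\\
SMIC & $1+2/d$ & \ref{th_sm}, \ref{th_sharp}\\
Score matching with the best penalty & $\sqrt{1+2/d}$ & \ref{th_sm}, \ref{th_sharp}\\
Spectral SMIC (new, no normalization) & $1$ & \ref{th_new}\\ \hline
\end{tabular}
\end{center}

The constants for score matching depend on neither the true density nor the shape of the manifold.
In particular, the isoperimetric constants that govern a fixed model \citep{KHR} do not appear.
The statement on AIC is of a classical type and is included as the reference point.

Section 2 recalls the criteria, and Section 3 fixes the setting.
Sections 4 and 5 treat NCIC and SMIC, and the new criterion is given at the end of Section 5.
Section 6 proves the lower bounds, and Section 7 concludes.

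\section{NCIC and SMIC}
We recall the definitions of \cite{MUH}, writing each objective as a function of the log-density $g$.
Let $P_N$ denote the average over i.i.d.\ observations $x^{(1)},\dots,x^{(N)}$ from a density $q$, and let $k=\dim\theta$.

\subsection{Noise contrastive information criterion (NCIC)}
Let $P'_M$ denote the average over $M$ independent samples from a noise density $n$, and put $\nu=M/N$.
NCE minimizes
\[
\hat d_{\rm NCE}(g)=P_N\log(1+\nu ne^{-g})+\nu P'_M\log\Big(1+\frac{e^g}{\nu n}\Big)
\]
over $g=\log\widetilde p(\cdot\mid\theta)+\theta_0$, where $\theta_0$ is a free constant.
With $\hat g$ the minimizer,
\[
{\rm NCIC}_1=N\hat d_{\rm NCE}(\hat g)+\tr(\hat I\hat J^{-1}),\qquad
{\rm NCIC}_2=N\hat d_{\rm NCE}(\hat g)+k+1-\bar b .
\]
Here $\hat J$ is the average Hessian in $(\theta_0,\theta)$ of the $N+M$ logarithmic terms, and $\hat I$ is the pooled within-sample covariance of their gradients.
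The number $\bar b$ is the average of $(1+\nu)^2ne^{\hat g}/(e^{\hat g}+\nu n)^2$ over all samples, so $0\le\bar b\le(1+\nu)^2/(4\nu)$.

\subsection{Score matching information criterion (SMIC)}
Score matching minimizes
\[
\hat d_{\rm SM}(g)=P_N(2\Delta g+|\nabla g|^2)
\]
over $g=\log\widetilde p(\cdot\mid\theta)$.
On a manifold, $\Delta$ is the Laplace--Beltrami operator \citep{MKL}.
The criterion is
\[
{\rm SMIC}=N\hat d_{\rm SM}(\hat g)+\tr(\hat I\hat J^{-1}),
\]
where now $\hat I$ is the empirical second moment matrix of the $\theta$-gradient of $2\Delta g+|\nabla g|^2$ and $\hat J$ is its average Hessian, both at the minimizer.

\section{Harmonic exponential families}
\subsection{Setting and assumptions}
Let $\mathcal X$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$, with volume measure normalized to one.
Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $-\Delta$, with orthonormal eigenfunctions $\phi_j$.
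The model of order $k$ is
\[
\widetilde p(x\mid\theta)=\exp\Big\{\sum_{j=1}^k\theta_j\phi_j(x)\Big\},\qquad\theta\in\mathbb R^k,
\]
and the candidates are $k=1,\dots,K_N$.
Put $V_k={\rm span}(\phi_0,\dots,\phi_k)$ and $f=\log q$.
We assume the following.
\begin{itemize}
\item[(A1)] $f$ belongs to the Sobolev space $H^s$, where $s>d/2+1$.
\item[(A2)] $K_N\to\infty$ and $K_N^{2+2/d}=o(N)$.
\item[(A3)] $f\notin V_k$ for every $k$.
\item[(A4)] For NCE, $n$ is fixed, continuous and positive, and $M/N$ has a limit in $(0,\infty)$.
\end{itemize}
We also write $\nu$ for the limit in (A4).
Condition (A2) allows $K_N$ to exceed the rate-optimal order $N^{d/(2s+d)}$ for all $s$ in (A1) at once.

For a function $g$, let $p_g=e^g/\int e^g$.
A criterion selects its smallest minimizer $\hat k$.
Let $D_N=\KL(q,p_{\hat g})$, where $\hat g$ is the fit of order $\hat k$ by the method that belongs to the criterion.
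Thus normalization enters only in assessing the result.
With $\hat p_k^{\rm ML}$ the maximum likelihood fit, we study
\[
R_N=\frac{D_N}{D_N^*},\qquad D_N^*=\min_{1\le k\le K_N}\KL(q,\hat p^{\rm ML}_k).
\]
If a required minimizer or inverse does not exist, the fit is taken to be the uniform density.
The proofs show that this has probability tending to zero.

We write $\|u\|_w^2=\int wu^2$ for a weight $w$, and $\|u\|_2$ when $w=1$.
The symbols $\sd$ and $\Cov$, applied to functions, refer to $q$.
Define
\[
B_k=\min_{v\in V_k}\|f-v\|_q^2,\qquad r_k=k+NB_k,\qquad\Lambda_k=\sum_{j=1}^k\lambda_j,\qquad\gamma=1+\frac2d .
\]
Throughout, $\ell_N\le K_N$ is an arbitrary deterministic sequence tending to infinity.

\emph{None of the lemmas uses} (A3).
Their constants $C$ and rates of convergence depend on $f$ only through a bound on $\|f\|_{H^s}$.
Hence they also apply when $f$ varies with $N$ in a bounded subset of $H^s$, as it will in Section 6.

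\subsection{Preliminary estimates}
We use standard facts of elliptic theory \citep{Taylor}.
Weyl's law states that $\lambda_k/k^{2/d}$ has a finite positive limit.
Hence
\begin{equation}\label{weyl}
\Lambda_k\sim k\lambda_k/\gamma .
\end{equation}
The inequality $\|u\|_\infty\le C\|u\|_2^{1-d/(2m)}\|u\|_{H^m}^{d/(2m)}$ for $m>d/2$, together with the spectral description of $H^m$, gives for $v\in V_k$
\begin{equation}\label{nik}
\|v\|_\infty\le C\sqrt k\|v\|_2,\qquad\|\nabla v\|_\infty\le C\sqrt k\|\nabla v\|_2,\qquad\|\Delta v\|_2\le\sqrt{\lambda_k}\|\nabla v\|_2 .
\end{equation}
Let $S_k$ be the unweighted orthogonal projection onto $V_k$.
By (A1) and Sobolev embedding, $f$ and $\nabla f$ are bounded and
\begin{equation}\label{approx}
\|f-S_kf\|_{C^1}+\sqrt k\,\|f-S_kf\|_{H^1}\to0 .
\end{equation}
Let $g$ be the projection of $f$ onto $V_k$ in $L^2(w)$, where $w$ is bounded away from zero and infinity.
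Applying \eqref{nik} to $g-S_kf$ shows that
\begin{equation}\label{approx2}
\|f-g\|_\infty+\sqrt k\,\|f-g\|_2\to0 .
\end{equation}

\begin{Lemma}\label{lem_kl}
\begin{itemize}
\item[(a)] If $\sup(g-f)-\inf(g-f)\to0$, then $2\KL(q,p_g)=(1+o(1))\,\sd(g-f)^2$.
\item[(b)] $2\inf_{g\in V_k}\KL(q,p_g)=(1+o(1))B_k$ as $k\to\infty$.
\item[(c)] This infimum is bounded away from zero whenever the $L^1$ distance from $f$ to $V_k$ is.
\end{itemize}
\end{Lemma}
\begin{proof}
We have $\KL(q,p_g)=\log\E_qe^u$ with $u=g-f-\E_q(g-f)$, and (a) follows by expansion.
For (b), we may assume $B_k>0$.
Let $g$ be the $L^2(q)$ projection of $f$.
By \eqref{nik}, \eqref{approx2} and (a), $2\KL(q,p_{g+v})=(1+o(1))\{B_k+\sd(v)^2\}$ uniformly over $v\in V_k$ with $\sd(v)^2\le B_k$.
The left side is convex in $v$, so its infimum over $V_k$ is attained in this ball.
For (c), the inequality $e^u\ge1+u+u_+^2/2$ gives $\KL(q,p_g)\ge\log\{1+(\E_q|u|)^2/8\}$.
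\end{proof}

\begin{Lemma}\label{lem_conc}
For each $k\le K_N$, let $\sqrt N\,Y_k$ be a sum of at most $CN$ independent centered random vectors, each with norm at most $C\sqrt k$ and covariance matrix of operator norm at most $C$.
Then $|Y_k|^2=\E|Y_k|^2+O_p(k^{3/4})$ uniformly over $1\le k\le K_N$.
\end{Lemma}
\begin{proof}
Let $W$ be a countable supremum of sums of independent centered variables bounded by $a$, each sum having variance at most $\sigma^2$.
Theorems 1.1 and 1.2 of \cite{KR} give
\[
\Pr(|W-\E W|>t)\le2\exp\{-t^2/(2\sigma^2+4a\E W+3at)\}.
\]
Write $W=|Y_k|$ as a supremum over a countable dense set of unit vectors.
Then $\sigma^2\le C$, $a\le C\sqrt{k/N}$ and $a\E W\le Ck/\sqrt N\le C$.
Thus $W-\E W$ has uniformly exponential tails, and $\E W=(\E W^2)^{1/2}+O(1)=O(\sqrt k)$.
A union bound with $t=Ak^{1/4}$ and $A$ large completes the proof.
\end{proof}

\section{Efficiency of NCIC}
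We treat NCE and maximum likelihood together.
The latter minimizes $\hat d_{\rm ML}(g)=-P_Ng+\int e^g$ over $V_k$ \citep[see][]{BC}.
Up to a constant, ${\rm AIC}/2$ equals $N\min\hat d_{\rm ML}+k$.

\subsection{Loss evaluation}
Let $\hat d$ be either objective and $\hat g_k$ its minimizer over $V_k$.
Let ${\rm IC}_k$ be ${\rm NCIC}_1$ or ${\rm NCIC}_2$ for NCE, and $N\hat d(\hat g_k)+k$ for maximum likelihood.
Put
\[
w=\frac{q\,\nu n}{q+\nu n}\ \text{ for NCE},\qquad w=q\ \text{ for maximum likelihood},
\]
and let $B_k^w=\min_{v\in V_k}\|f-v\|_w^2$ and $r_k^w=k+NB_k^w$.

\begin{Lemma}\label{lem_nce}
Uniformly over $\ell_N\le k\le K_N$,
\begin{itemize}
\item[(a)] $N\|\hat g_k-f\|_w^2=(1+o_p(1))r_k^w$ and $\|\hat g_k-f\|_\infty=o_p(1)$;
\item[(b)] $2\{{\rm IC}_k-N\hat d(f)\}=(1+o_p(1))r_k^w$.
\end{itemize}
\end{Lemma}
\begin{proof}
For NCE, put $\sigma=q/(q+\nu n)$ and
\[
U(h)=P_N\{(1-\sigma)h\}-\nu P'_M(\sigma h),\qquad H(h,v)=(P_N+\nu P'_M)\{\sigma(1-\sigma)hv\}.
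\]
For maximum likelihood, put $U(h)=P_Nh-\E_qh$ and $H(h,v)=\E_q(hv)$, and read $1/\nu$ as zero.
In both cases $\E U(h)=0$,
\[
\E H(h,v)=\int whv,\qquad N\E U(h)^2=\|h\|_w^2-\Big(1+\frac1\nu\Big)\Big(\int wh\Big)^2 .
\]
The third derivatives of $e^t$ and $\log(1+e^t)$ are bounded in modulus by their second derivatives.
Hence, for $\|h\|_\infty\le1$,
\begin{equation}\label{taylor}
\hat d(f+h)-\hat d(f)=-U(h)+\tfrac12\{1+O(\|h\|_\infty)\}H(h,h).
\end{equation}

Let $u_0,u_1,\dots$ be obtained from $\phi_0,\phi_1,\dots$ by Gram--Schmidt in $L^2(w)$.
By \eqref{nik}, $\sum_{j\le k}u_j^2\le Ck$.
Let $g_k$ be the $L^2(w)$ projection of $f$ onto $V_k$, and put $h_k=f-g_k$ and $z_k=\sum_{j\le k}U(u_j)u_j$.
The following four estimates are uniform in $k$.
\begin{itemize}
\item[(i)] The matrix $(H(u_i,u_j))_{i,j\le K_N}$ has expected squared Frobenius distance $O(K_N^2/N)$ from the identity.
So $H(v,v)=(1+o_p(1))\|v\|_w^2$ on $V_{K_N}$.
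\item[(ii)] We have $\E\sum_{j\le k}H(h_k,u_j)^2\le CkB_k^w/N$.
Markov's inequality and $\sum_{k\le K_N}k/N\to0$ give $|H(h_k,v)|\le o_p(1)\|h_k\|_w\|v\|_w$ on $V_k$.
\item[(iii)] Since $h_k$ is bounded, Bernstein's inequality gives, with probability $1-O(k^{-2})$,
\[
N|U(h_k)|+N|H(h_k,h_k)-B_k^w|\le C\{(NB_k^w\log k)^{1/2}+\log k\}=o(r_k^w).
\]
\item[(iv)] Lemma~\ref{lem_conc} gives $N\|z_k\|_w^2=(1+o_p(1))k$.
\end{itemize}
On the ball $\{v\in V_k:N\|v\|_w^2\le9r_k^w\}$, we have $\|v-h_k\|_\infty\to0$ by \eqref{nik}, \eqref{approx2} and (A2).
There \eqref{taylor} becomes
\[
2N\{\hat d(g_k+v)-\hat d(f)\}=N\|v-z_k\|_w^2-k+NB_k^w+o_p(r_k^w).
\]
By convexity and (i), a unique minimizer exists with probability tending to one.
The objective is then coercive on $V_k$, so minimizers also exist for all lower orders.
Moreover,
\[
N\|\hat g_k-g_k-z_k\|_w^2=o_p(r_k^w),\qquad2N\{\hat d(\hat g_k)-\hat d(f)\}=NB_k^w-k+o_p(r_k^w).
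\]
This proves (a), and it proves (b) once each penalty is shown to be $(1+o_p(1))k$.

Only ${\rm NCIC}_1$ needs an argument.
In the basis $(u_j)$, we have $(1+\nu)\hat J=I+o_p(1)$ in operator norm by (a) and (i).
The centering in $\hat I$ contributes $O_p(1)$ to its trace, again by (i).
Therefore
\[
(1+\nu)\,\tr\hat I=(1+o_p(1))\sum_{j\le k}\big[P_N\{(1-\sigma)^2u_j^2\}+\nu P'_M(\sigma^2u_j^2)\big]+O_p(1).
\]
The sum has mean $k+1$ and variance $O(k^2/N)$.
Chebyshev's inequality and a union bound finish the proof.
\end{proof}

\subsection{Comparison with AIC}
Let
\[
\kappa=1+\sup_{x}\frac{q(x)}{\nu n(x)} .
\]

\begin{Theorem}\label{th_nce}
Under (A1)--(A4), AIC satisfies $R_N=1+o_p(1)$, and both ${\rm NCIC}_1$ and ${\rm NCIC}_2$ satisfy $R_N\le\kappa+o_p(1)$.
\end{Theorem}
\begin{proof}
Lemmas~\ref{lem_kl}(a) and \ref{lem_nce}(a) give
\begin{equation}\label{mle}
2N\KL(q,\hat p_k^{\rm ML})=(1+o_p(1))r_k\qquad\text{uniformly over }\ell_N\le k\le K_N .
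\end{equation}
In particular $D_N^*=o_p(1)$.
By Lemma~\ref{lem_kl}(c) and (A3), the order attaining $D_N^*$ tends to infinity in probability.
Hence, whenever $\ell_N$ grows slowly enough,
\begin{equation}\label{oracle}
2ND_N^*=(1+o_p(1))\min_{\ell_N\le k\le K_N}r_k .
\end{equation}

For fixed $k$, the convex function $\E\{\hat d(g)-\hat d(f)\}$ is positive and coercive on $V_k$.
By the law of large numbers and convexity, $\hat d(\hat g_k)-\hat d(f)$ converges to its positive minimum.
The penalties are bounded below, and ${\rm IC}_{K_N}-N\hat d(f)=o_p(N)$.
So $\hat k\to\infty$ in probability, and we may choose $\ell_N$ with $\Pr(\hat k\ge\ell_N)\to1$.

Lemma~\ref{lem_nce}(b) and $w\le q$ now give $r_{\hat k}^w\le(1+o_p(1))\min r_k^w\le(1+o_p(1))\min r_k$.
Finally,
\[
2ND_N\le(1+o_p(1))N\|\hat g_{\hat k}-f\|_q^2\le(1+o_p(1))\sup(q/w)\,r_{\hat k}^w .
\]
Together with \eqref{oracle}, this gives both upper bounds.
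For AIC, $R_N\ge1$ by definition.
\end{proof}

We have $\kappa\ge1+1/\nu$, with equality only for $n=q$.
The value $1+1/\nu$ is the known variance inflation of NCE with this ideal noise in a fixed model \citep{GH,RC}.

\section{Efficiency of SMIC}
The last proof rests on the equivalence of two norms.
No such equivalence is available for score matching, since the Fisher divergence weights the $j$-th direction by the unbounded factor $\lambda_j$.
We use instead that these weights increase with $j$.

\subsection{Approximation error}
Let $\cE(u,v)=\E_q(\nabla u\cdot\nabla v)$, $\cE(u)=\cE(u,u)$ and $L=\Delta+\nabla f\cdot\nabla$.
Integration by parts gives $\E_qLv=0$ and $\cE(u,v)=-\Cov(u,Lv)$.
Let $e_1,e_2,\dots$ be obtained from $\phi_1,\phi_2,\dots$ by Gram--Schmidt with respect to $\cE$, and define
\[
f_k=\sum_{j\le k}\cE(f,e_j)e_j,\qquad b_j=\frac{\cE(f,e_j)^2}{\lambda_j},\qquad\widetilde B_k=\sum_{j>k}b_j,\qquad\widetilde r_k=k+N\widetilde B_k .
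\]
Thus $f_k$ is the population score matching fit.
Applying \eqref{nik} to $f_k-S_kf$ and using \eqref{approx}, we obtain
\begin{equation}\label{grad}
\sup_k\|\nabla f_k\|_\infty\le C,\qquad\|\nabla(f-f_k)\|_\infty\to0 .
\end{equation}
Put $\eta_k=\lambda_k^{-1/4}$ and $V_k^\perp=\{h\in H^1:\cE(h,v)=0\text{ for all }v\in V_k\}$.

If $q$ is uniform, $(e_j)$ is also orthogonal in $L^2(q)$.
The next lemma recovers enough of this property for general $q$.
Its first two parts adapt the Aubin--Nitsche duality argument of finite element theory \citep[see][]{Ciarlet}.

\begin{Lemma}\label{lem_geo}
The following hold for large $k$.
\begin{itemize}
\item[(a)] There is a linear map $u\mapsto g_u$ from $\{u\in V_k:\E_qu=0\}$ to $V_k$ such that
\[
\|u+Lg_u\|_q\le C\eta_k\|u\|_q,\qquad\|\Delta g_u\|_2+\|\nabla g_u\|_2\le C\|u\|_q .
\]
\item[(b)] $|\Cov(h,v)|\le C\eta_k\,\sd(h)\,\sd(v)$ for $h\in V_k^\perp$ and $v\in V_k$.
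\item[(c)] For such $h$ and $v$, $\cE(v)\le(1+C\eta_k)\lambda_k\,\sd(v)^2$ and $\cE(h)\ge(1-C\eta_k)\lambda_k\,\sd(h)^2$.
\item[(d)] Both $B_k$ and $\sd(f-f_k)^2$ equal $(1+o(1))\widetilde B_k$.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) Let $z$ be a weak solution of $-Lz=u$.
The Poincar\'e inequality gives $\|\nabla z\|_2\le C\|u\|_q$.
Then $-\Delta z=u+\nabla f\cdot\nabla z$ gives $\|\nabla z\|_{H^1}\le C\|u\|_q$.
Since $s-1>d/2\ge1/2$, multiplication by an element of $H^{s-1}$ is bounded on $H^{1/2}$.
Hence $\|\nabla f\cdot\nabla z\|_{H^{1/2}}\le C\|u\|_q$.
Set $g_u=S_kz$, which satisfies the second bound.
As $u\in V_k$,
\[
\|\Delta(z-g_u)\|_2=\|(I-S_k)(\nabla f\cdot\nabla z)\|_2\le C\eta_k\|u\|_q .
\]
The same bound follows for $\nabla(z-g_u)$, and so for $u+Lg_u=-L(z-g_u)$.

(b) By (a), for every $h\in H^1$,
\begin{equation}\label{dual}
|\Cov(h,u)-\cE(h,g_u)|\le C\eta_k\,\sd(h)\|u\|_q .
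\end{equation}
Take $u=v-\E_qv$ and $h\in V_k^\perp$.

(c) Let $v$ maximize $\cE$ over the centered elements of $V_k$ with $\sd(v)=1$, and let $\mu=\cE(v)$.
Then $Lv+\mu v$ is orthogonal to $V_k$ in $L^2(q)$.
So $-\Delta v-\mu v\in V_k$ is the $L^2(q)$ projection of $\nabla f\cdot\nabla v$, and it has norm at most $C\sqrt\mu$.
If $\mu>\lambda_k$, its unweighted norm is at least $(\mu-\lambda_k)\|v\|_2$.
Hence $\mu\le\lambda_k+C\sqrt{\lambda_k}$, which gives the first inequality.

Next, let $h$ minimize $\cE$ over the centered elements of $V_k^\perp$ with $\sd(h)=1$; it exists by Rellich's theorem.
Let $\mu=\cE(h)$, and suppose $\mu<\lambda_k$.
The functional $v\mapsto\cE(h,v)-\mu\Cov(h,v)$ vanishes on $V_k^\perp$.
Split any $v\in H^1$ into parts in $V_k$ and $V_k^\perp$.
By (b), the first part has standard deviation at most $2\,\sd(v)$, and so
\[
|\cE(h,v)-\mu\Cov(h,v)|\le C\eta_k\lambda_k\,\sd(v).
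\]
Take the solution $v$ of $(-\Delta-\mu)v=(I-S_k)h$ with $S_kv=0$.
It satisfies $\|v\|_2\le C/(\lambda_k-\mu)$ and $\|\nabla v\|_2\le C\sqrt{\lambda_k}/(\lambda_k-\mu)$, and
\[
\cE(h,v)-\mu\Cov(h,v)=1-\Cov(h,S_kh)-\Cov(h,\nabla f\cdot\nabla v).
\]
Using (b) again, $1\le C\eta_k+C(\sqrt{\lambda_k}+\eta_k\lambda_k)/(\lambda_k-\mu)$.
Thus $\lambda_k-\mu\le C\eta_k\lambda_k$.

(d) Since $f-f_k\in V_k^\perp$, part (b) gives $B_k=(1+o(1))\,\sd(f-f_k)^2$.
Fix $\varepsilon>0$.
Let $k_0=k$, $k_{i+1}=\lceil(1+\varepsilon)k_i\rceil$ and $h_i=f_{k_{i+1}}-f_{k_i}$.
By (b),
\[
\sd(f-f_{k_i})^2=\{1+O(\eta_{k_{i+1}})\}\{\sd(h_i)^2+\sd(f-f_{k_{i+1}})^2\}.
\]
By Weyl's law, $\sum_i\eta_{k_i}\to0$ as $k\to\infty$.
Iteration therefore gives $\sd(f-f_k)^2=(1+o(1))\sum_i\sd(h_i)^2$.
Now $h_i\in V_{k_{i+1}}\cap V_{k_i}^\perp$.
By (c), up to factors $1+o(1)$, the number $\sd(h_i)^2$ lies between $\cE(h_i)/\lambda_{k_{i+1}}$ and $\cE(h_i)/\lambda_{k_i}$.
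So does $\sum_{k_i<j\le k_{i+1}}b_j$.
Since $\lambda_{k_{i+1}}/\lambda_{k_i}\to(1+\varepsilon)^{2/d}$ uniformly in $i$ and $\varepsilon$ is arbitrary, (d) follows.
\end{proof}

\subsection{Loss evaluation}
Let $\hat f_k$ be the score matching fit of order $k$, and let $\hat I_k,\hat J_k$ be the matrices in SMIC.
Put
\[
T_k=N\hat d_{\rm SM}(\hat f_k),\qquad T_0=0,\qquad F_{kl}=N\sum_{k<j\le l}\lambda_jb_j=N\cE(f_l-f_k).
\]
It is important below that the error in $T_l-T_k$ involves no $b_j$ with $j>l$.

\begin{Lemma}\label{lem_sm}
Uniformly over $\ell_N\le l\le K_N$ and $1\le k\le l$,
\begin{itemize}
\item[(a)] $T_l-T_k=-(\Lambda_l-\Lambda_k)-F_{kl}+o_p(\Lambda_l+F_{kl})$;
\item[(b)] $\tr(\hat I_k\hat J_k^{-1})=2\Lambda_k+o_p(\Lambda_l)$;
\item[(c)] $2N\KL(q,p_{\hat f_l})=(1+o_p(1))\widetilde r_l$.
\end{itemize}
\end{Lemma}
\begin{proof}
Let $L_k=\Delta+\nabla f_k\cdot\nabla$.
For $v\in V_k$, we have $\E_qL_kv=\cE(f_k-f,v)=0$.
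Define
\[
\xi_k=(-P_NL_ke_j)_{j\le k},\qquad\Gamma_k=\big(P_N(\nabla e_i\cdot\nabla e_j)\big)_{i,j\le k}.
\]
The objective is quadratic.
So $\delta_k=\hat f_k-f_k$ has coordinates $\Gamma_k^{-1}\xi_k$ in the basis $(e_j)$, and
\begin{equation}\label{quad}
T_k=N\hat d_{\rm SM}(f_k)-N\xi_k^\top\Gamma_k^{-1}\xi_k .
\end{equation}
By \eqref{nik}, $\sum_{j\le k}|\nabla e_j|^2\le Ck$ and $\sum_{j\le k}(\Delta e_j)^2\le Ck\lambda_k$ pointwise.
A second moment bound in Frobenius norm for $\Gamma_{K_N}$ yields
\begin{equation}\label{gram}
\epsilon_N:=\max_{k\le K_N}\|\Gamma_k-I\|_{\rm op}=O_p(K_N/\sqrt N)=o_p(\lambda_{K_N}^{-1/2}).
\end{equation}
Since $-\Delta e_j-\lambda_je_j\in V_{j-1}$,
\begin{equation}\label{diag}
\lambda_j=\cE(e_j,-\Delta e_j)=\E_q(Le_j\,\Delta e_j)=\|\Delta e_j\|_q^2+O(\sqrt{\lambda_j}).
\end{equation}
The vector $\lambda_k^{-1/2}(L_ke_j)_{j\le k}$ satisfies the bounds of Lemma~\ref{lem_conc}, by \eqref{nik} and \eqref{grad}.
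Hence, uniformly over $1\le k\le K_N$,
\begin{equation}\label{xi}
N|\xi_k|^2=\Lambda_k+O(k\sqrt{\lambda_k})+O_p(k^{3/4}\lambda_k).
\end{equation}
In particular, by (A2),
\begin{equation}\label{delta}
\cE(\delta_k)=O_p(\Lambda_k/N),\qquad\|\nabla\delta_k\|_\infty^2=O_p(k\Lambda_k/N)=o_p(1).
\end{equation}

(a) Put $u=f_l-f_k$.
The difference $\hat d_{\rm SM}(f_l)-\hat d_{\rm SM}(f_k)$ is the sample mean of $2\Delta u+\nabla(f_l+f_k)\cdot\nabla u$.
This function has mean $-F_{kl}/N$, second moment at most $C\lambda_lF_{kl}/N$, and squared supremum at most $Cl\lambda_lF_{kl}/N$.
By Bernstein's inequality, with probability at least $1-2l^{-4}$,
\[
\big|N\{\hat d_{\rm SM}(f_l)-\hat d_{\rm SM}(f_k)\}+F_{kl}\big|\le C(\lambda_lF_{kl}\log l)^{1/2}=o(\Lambda_l+F_{kl}).
\]
The failure probabilities sum to $o(1)$ over $k\le l$ and $l\ge\ell_N$.
Combine this with \eqref{quad}, \eqref{gram} and \eqref{xi}.

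(b) In the basis $(e_j)$ we have $\hat J_k=2\Gamma_k$, so
\[
\tr(\hat I_k\hat J_k^{-1})=(2+o_p(1))\,P_N\sum_{j\le k}(\Delta e_j+\nabla\hat f_k\cdot\nabla e_j)^2 .
\]
By \eqref{grad} and \eqref{delta}, $\sum_{j\le k}(\nabla\hat f_k\cdot\nabla e_j)^2=O_p(k)$ uniformly on $\mathcal X$.
The variable $P_N\sum_{j\le k}(\Delta e_j)^2$ has mean $\Lambda_k+O(k\sqrt{\lambda_k})$ by \eqref{diag}, and variance $O(\Lambda_k^2/N)$.
Chebyshev's inequality, a union bound and the Cauchy--Schwarz inequality give (b).

(c) Let $u\in V_l$ be centered with $\|u\|_q=1$.
The normal equations say that $P_N(\nabla\delta_l\cdot\nabla g_u)=-P_NL_lg_u$.
With \eqref{dual} and \eqref{gram}, this gives
\[
\Cov(\delta_l,u)=-P_NL_lg_u+O\{\eta_l\,\sd(\delta_l)\}+O\{\epsilon_N\cE(\delta_l)^{1/2}\}.
\]
The last term is $o_p(\sqrt{l/N})$ by \eqref{gram} and \eqref{delta}.
Lemma~\ref{lem_geo}(a), \eqref{grad} and \eqref{nik} give $\|u+L_lg_u\|_q=o(1)$ and $\|L_lg_u\|_\infty\le C\sqrt l$, uniformly in $u$.
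Apply Lemma~\ref{lem_conc} to the vector of the $L_lg_u$, with $u$ running through an orthonormal basis.
It yields $N\sup_u(P_NL_lg_u)^2=(1+o_p(1))l$.
Since $\sd(\delta_l)=\sup_u\Cov(\delta_l,u)$, we obtain $N\,\sd(\delta_l)^2=(1+o_p(1))l$.

By Lemma~\ref{lem_geo}(b) and (d), $N\,\sd(\hat f_l-f)^2=(1+o_p(1))\widetilde r_l$.
Lemma~\ref{lem_kl}(a) applies because of \eqref{grad} and \eqref{delta}.
\end{proof}

Part (c) agrees with \eqref{mle}.
Any first-order loss relative to AIC is therefore caused by the choice of the order.

\subsection{Comparison with AIC}
We allow the penalty to be rescaled.
For $c>0$, let
\[
{\rm SMIC}^{(c)}_k=T_k+\frac{1+c}2\,\tr(\hat I_k\hat J_k^{-1}),
\]
so that $c=1$ is the original criterion.

\begin{Theorem}\label{th_sm}
Under (A1)--(A3), both ${\rm SMIC}^{(c)}$ and the criterion $T_k+(1+c)\Lambda_k$ satisfy
\[
R_N\le\max(c,\gamma/c)+o_p(1).
\]
The bound is $1+2/d$ for SMIC, and $\sqrt{1+2/d}$ for $c=\sqrt{1+2/d}$.
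\end{Theorem}
\begin{proof}
Write ${\rm IC}$ for either criterion.
For fixed $k$, (A3) provides a fixed $l>k$ with $b_l>0$, and $({\rm IC}_l-{\rm IC}_k)/N$ converges to a negative number.
Hence $\hat k\to\infty$ in probability.
Choose $\ell_N$ so that \eqref{oracle} holds and $\Pr(\hat k\ge\ell_N)\to1$.
Let $k^*$ minimize $\widetilde r_k$ over $[\ell_N,K_N]$.
By Lemmas~\ref{lem_geo}(d) and \ref{lem_sm}(c),
\begin{equation}\label{ratio}
R_N=(1+o_p(1))\,\widetilde r_{\hat k}/\widetilde r_{k^*}.
\end{equation}
Lemma~\ref{lem_sm} also gives, for $k<l$,
\begin{equation}\label{diff}
{\rm IC}_l-{\rm IC}_k=c(\Lambda_l-\Lambda_k)-F_{kl}+o_p(\Lambda_l+F_{kl}).
\end{equation}

First suppose $k=k^*<\hat k=l$.
Then \eqref{diff} implies
\begin{equation}\label{over}
F_{kl}\ge c(\Lambda_l-\Lambda_k)-o_p(\Lambda_l).
\end{equation}
By the monotonicity of $\lambda_j$ and \eqref{weyl},
\[
N(\widetilde B_k-\widetilde B_l)\ge\frac{F_{kl}}{\lambda_l}\ge c\Big(\frac{\Lambda_l}{\lambda_l}-\frac{\Lambda_k}{\lambda_k}\Big)-o_p(l)=\frac c\gamma(l-k)-o_p(l).
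\]
Adding $k+N\widetilde B_l$ gives $\widetilde r_{k^*}\ge\{\min(1,c/\gamma)-o_p(1)\}\widetilde r_{\hat k}$.

Next suppose $k=\hat k<k^*=l$.
For numbers $a_{k+1},\dots,a_l$, set $a_k=0$ and
\begin{equation}\label{abel}
\Phi(a)=\sum_{j=k+1}^l\frac{a_j-a_{j-1}}{\lambda_j}=\frac{a_l}{\lambda_l}+\sum_{j=k+1}^{l-1}a_j\Big(\frac1{\lambda_j}-\frac1{\lambda_{j+1}}\Big).
\end{equation}
This linear functional has nonnegative coefficients.
It maps $(F_{kj})_j$ to $N(\widetilde B_k-\widetilde B_l)$, maps $(\Lambda_j-\Lambda_k)_j$ to $l-k$, and maps $(\Lambda_j)_j$ to at most $l$.
Since ${\rm IC}_j\ge{\rm IC}_k$ for all $j>k$, \eqref{diff} gives $F_{kj}\le c(\Lambda_j-\Lambda_k)+o_p(1)\Lambda_j$ uniformly in $j$.
Applying $\Phi$, we get $N(\widetilde B_k-\widetilde B_l)\le c(l-k)+o_p(l)$.
Thus $\widetilde r_{\hat k}\le\{\max(1,c)+o_p(1)\}\widetilde r_{k^*}$.
\end{proof}

The constant has a simple interpretation.
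Suppose that all the missing structure is of frequency $\lambda_l$.
Then it is worth $l$ further parameters in Kullback--Leibler loss when $Nb_l>l$.
SMIC accepts it as soon as $N\lambda_lb_l>\Lambda_l$, which is roughly $Nb_l>l/\gamma$.
The gain is valued at the highest frequency, whereas the parameters are charged at the average frequency.
When the approximation error decays regularly, nothing is lost.

\begin{Corollary}\label{cor}
If in addition $B_k\sim\beta k^{-\alpha}$ for some $\alpha,\beta>0$, then SMIC satisfies $R_N=1+o_p(1)$.
\end{Corollary}
\begin{proof}
For $c=1$, the last proof already covers $\hat k\le k^*$.
Let $k=k^*\sim(\alpha\beta N)^{1/(\alpha+1)}$ and $l=\hat k=tk$ with $t>1$.
Theorem~\ref{th_sm} gives $t=O_p(1)$.
Uniformly in $j\ge k$, we have $N\widetilde B_j\sim(k/\alpha)(j/k)^{-\alpha}$.
After summation by parts and division by $k\lambda_k$, \eqref{over} becomes
\[
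\int_1^tu^{2/d-\alpha-1}{\rm d}u\ge\int_1^tu^{2/d}{\rm d}u-o_p(1).
\]
Hence $t=1+o_p(1)$, and the claim follows from \eqref{ratio}.
\end{proof}

\subsection{Spectral score matching information criterion (SSMIC)}
The functional \eqref{abel} converts the Fisher scale to the Kullback--Leibler scale, and it can be applied directly to the observed values $T_k$.
This leads to
\begin{equation}\label{ssmic}
{\rm SSMIC}_k=\sum_{j=1}^k\frac{T_j-T_{j-1}}{\lambda_j}+2k .
\end{equation}

\begin{Theorem}\label{th_new}
Under (A1)--(A3), SSMIC satisfies $R_N=1+o_p(1)$.
\end{Theorem}
\begin{proof}
For fixed $k<l$, $({\rm SSMIC}_l-{\rm SSMIC}_k)/N\to-\sum_{k<j\le l}b_j$.
As before, it follows that $\hat k\to\infty$ in probability and that \eqref{ratio} holds.
For $\ell_N\le k<l\le K_N$, apply $\Phi$ to $a_j=T_j-T_k$ and use Lemma~\ref{lem_sm}(a).
Uniformly in $k$ and $l$,
\begin{align*}
{\rm SSMIC}_l-{\rm SSMIC}_k&=-(l-k)-N(\widetilde B_k-\widetilde B_l)+2(l-k)+o_p(l+N\widetilde B_k)\\
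&=\widetilde r_l-\widetilde r_k+o_p(\widetilde r_l+\widetilde r_k).
\end{align*}
Comparing $\hat k$ with $k^*$ gives $\widetilde r_{\hat k}=(1+o_p(1))\widetilde r_{k^*}$.
\end{proof}

\cite{MUH} remarked that the penalty of SMIC seems hard to simplify.
In the present setting, \eqref{ssmic} has the penalty of AIC and does not need $\hat I$.
Let $GG^\top$ be the Cholesky factorization of $(P_N(\nabla\phi_i\cdot\nabla\phi_j))_{1\le i,j\le K_N}$, and let $y=G^{-1}(P_N\Delta\phi_j)_j$.
Then $T_k=-N\sum_{j\le k}y_j^2$, so one factorization gives all the values
\[
{\rm SSMIC}_k=\sum_{j=1}^k(2-Ny_j^2/\lambda_j).
\]

\section{Sharpness of the bounds}
Let $\mathcal F=\{f\in H^s:\int e^f=1\}$, which is a complete metric space.
A subset is residual if it contains a countable intersection of dense open sets; it is then dense by Baire's theorem.
The set where (A3) holds is residual.

\begin{Theorem}\label{th_sharp}
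Fix $s>d/2+1$, assume (A2) and (A4), and take one of the following criteria with the stated $\rho$:
\begin{itemize}
\item[(a)] either criterion of Theorem~\ref{th_sm}, with $\rho=\max(c,\gamma/c)$;
\item[(b)] $T_k+{\rm pen}_N(k)$ for any fixed array of real numbers ${\rm pen}_N(k)$, with $\rho=\sqrt\gamma$;
\item[(c)] ${\rm NCIC}_1$ or ${\rm NCIC}_2$, with $\rho=\kappa$.
\end{itemize}
Then, for every $f$ in a residual subset of $\mathcal F$, there is a subsequence of sample sizes along which $R_N\ge\rho-o_p(1)$.
\end{Theorem}
\begin{proof}
\emph{Reduction.}
In each case $\rho$ is a continuous function of $f$.
Let $\mathcal U_i$ be the set of $f$ such that, for some $N\ge i$,
\[
{\Pr}_f\{D_N>(\rho-1/i)D_N^*\}>1-1/i .
\]
For fixed samples, the fits and the selected order do not depend on $f$.
The losses and the sampling density are continuous in $f$.
By Fatou's lemma, $\mathcal U_i$ is open.
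It remains to prove that it is dense.

The normalized functions $f^0\in V_{k_0}\setminus V_{k_0-1}$ with $k_0\ge1$ are dense in $\mathcal F$.
Fix one of them, put $q^0=e^{f^0}$, and let $\rho'<\rho(f^0)$.
It suffices to find sample sizes $N\to\infty$ and log-densities $f\to f^0$ with ${\Pr}_f(D_N>\rho'D_N^*)\to1$.
We take
\begin{equation}\label{pert}
f=f^0+h/\sqrt N-\text{constant},
\end{equation}
where $h$ is a finite sum of eigenfunctions indexed by a large integer $k$.
The sample size is chosen after $k$, so large that $f\to f^0$ in $H^s$ as $k\to\infty$.

\emph{Two perturbations for score matching.}
In case (b), set $c=\sqrt\gamma$.
Let $(e_j^0)$ be the basis of Section 5.1 for $q^0$.
For a finitely supported profile $t_j\ge0$ $(j>k_0)$, take $h=\sum_j(\lambda_jt_j)^{1/2}e_j^0$.
For a fixed profile, continuity of the Gram--Schmidt procedure gives $\sum_{j>k_0}|Nb_j-t_j|\to0$ as $N\to\infty$.
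We use the following profiles.
\begin{itemize}
\item If $c<\gamma$, fix $\tau\in(c/\gamma,1)$.
The \emph{spike at $l$} has $t_l=\tau l$ and all other entries zero.
\item If $c>1$, fix $t\in(1,c)$.
The \emph{flat profile} has $t_j=t$ for $k_0<j\le k$ and all other entries zero.
\end{itemize}
Given $k$, choose $N$ so large that $K_N\ge(c+1)k$ and $\sum_{j>k_0}|Nb_j-t_j|\le1$ for the flat profile and for all spikes with $l\le(c+1)k$.
Write the criterion as ${\rm IC}_j=T_j+\Lambda_j+\pi_j$.
By Lemma~\ref{lem_sm}(a), for $j<l$ and $l\to\infty$,
\begin{equation}\label{gen}
{\rm IC}_l-{\rm IC}_j=\pi_l-\pi_j-F_{jl}+o_p(\Lambda_l+F_{jl}).
\end{equation}

Consider the spike at $l$, where $l\to\infty$, and suppose that
\begin{equation}\label{condS}
\pi_l-\pi_j\le(c+o_p(1))\Lambda_l\qquad\text{uniformly over }k_0\le j<l .
\end{equation}
For these $j$ we have $F_{jl}=(\tau\gamma+o(1))\Lambda_l$, and $\tau\gamma>c$.
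By \eqref{gen}, with probability tending to one, either $\hat k<k_0$ or $\hat k\ge l$.
In both cases $2ND_N\ge(1-o_p(1))l$, by Lemma~\ref{lem_kl}(c) or Lemma~\ref{lem_sm}(c) respectively.
On the other hand, \eqref{mle} at order $\lceil\sqrt l\rceil$ gives $2ND_N^*\le(\tau+o_p(1))l$.
Hence $R_N\ge1/\tau-o_p(1)$, and $1/\tau$ can be taken arbitrarily close to $\gamma/c$.

Consider the flat profile, and suppose that for some $j_0\ge k_0$ with $j_0=o(k)$,
\begin{equation}\label{condF}
\pi_l-\pi_{j_0}\ge c\Lambda_l-o_p(\Lambda_k)\qquad\text{uniformly over }j_0<l\le ck .
\end{equation}
Here $F_{j_0l}\le t\Lambda_l+\lambda_l$, and $t<c$.
Fix $\varepsilon\in(0,1)$.
By \eqref{gen}, with probability tending to one, either $\hat k<\varepsilon k$ or $\hat k>ck$.
In both cases $2ND_N\ge\{t(1-\varepsilon)-o_p(1)\}k$.
This follows from Lemma~\ref{lem_kl}(b) at order $\lceil\varepsilon k\rceil$ in the first case, and from Lemma~\ref{lem_sm}(c) in the second.
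Also, \eqref{mle} at order $k$ gives $2ND_N^*\le(1+o_p(1))k$.
Hence $R_N\ge t(1-\varepsilon)-o_p(1)$, and $t(1-\varepsilon)$ can be taken arbitrarily close to $c$.

\emph{Case} (a).
By Lemma~\ref{lem_sm}(b), condition \eqref{condS} holds with $l=k$, and \eqref{condF} holds with $j_0=k_0$.
Use the spike if $c\le\sqrt\gamma$ and the flat profile otherwise.

\emph{Case} (b).
Having chosen $k$ and $N$, let $j_0$ minimize $\pi_j-c\Lambda_j$ over $k_0\le j\le ck$.
This index is deterministic.
If $j_0>\sqrt k$ for infinitely many $k$, then \eqref{condS} holds along them with $l=j_0$.
Otherwise \eqref{condF} holds.
Since $c=\gamma/c=\sqrt\gamma$, either alternative gives the claim.

\emph{Case} (c).
Let $w^0=q^0\nu n/(q^0+\nu n)$, and fix $1<\tau<\tau'<\kappa(f^0)$.
Choose a small open set on which $q^0/w^0>\tau'$ and on which there is a smooth function $\varphi$ with $|\nabla\varphi|=1$, such as the distance from a nearby point.
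Take a smooth $\chi$ supported there with $\int q^0\chi^2=2$, and put $u=\chi\cos(\omega\varphi)$.
As $\omega\to\infty$, the Riemann--Lebesgue lemma gives $\|u\|_{q^0}\to1$.
Direct differentiation gives
\[
\|(\Delta+\omega^2)u\|_2+\|(\Delta+\omega^2)(q^0u)\|_2=O(\omega).
\]
Let $m$ and $k$ count the positive eigenvalues up to $\omega^2-\omega^{3/2}$ and $\omega^2+\omega^{3/2}$, respectively.
Then $m/k\to1$ by Weyl's law, and
\[
\|(I-S_k)u\|_2+\|S_m(q^0u)\|_2=O(\omega^{-1/2}).
\]
Thus the $L^2(q^0)$ distance from $S_ku$ to $V_m$ tends to one, while $\|S_ku\|_{w^0}^2\le1/\tau'+o(1)$.

Take $h=\sqrt{\tau k}\,S_ku$ in \eqref{pert}, with $N$ so large that $K_N\ge k$.
Then
\[
NB_m\sim\tau k,\qquad B_k=0,\qquad r^w_{\lceil\sqrt k\rceil}\le(\tau/\tau'+o(1))k .
\]
Since $r_j^w>m$ for $j>m$, Lemma~\ref{lem_nce}(b) shows that $\Pr(\hat k\le m)\to1$.
Lemma~\ref{lem_kl}(b) then gives $2ND_N\ge(\tau-o_p(1))k$, while \eqref{mle} gives $2ND_N^*\le(1+o_p(1))k$.
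As $\tau$ can be arbitrarily close to $\kappa(f^0)$, the proof is complete.
\end{proof}

By increasing $N$, the perturbations \eqref{pert} can be made to vanish in $C^\infty$.
So the theorem also holds in the space of infinitely differentiable log-densities.

\section{Conclusion}
For harmonic exponential families, selection by SMIC in place of AIC costs a factor of exactly $1+2/d$ in worst-case Kullback--Leibler loss.
This equals the guarantee for NCIC with $d/2$ noise samples per observation, drawn from the true density.
Only part of the loss can be removed through the penalty, whose best value gives $\sqrt{1+2/d}$.
All of it is removed by reweighting the fit term as in \eqref{ssmic}.

These results are limits in probability for fixed $d$, and we have not studied finite-sample performance.
The error terms depend on $\|f\|_{H^s}$, so convergence may be slow for strongly multimodal densities \citep[cf.][]{KHR}.
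Unbiased risk estimation with increasing weights is also known to be unstable at small orders \citep{CG}.
The proofs for score matching use that the candidates are nested, invariant under $\Delta$ and ordered by eigenvalue.
Non-compact sample spaces and non-nested problems, such as edge selection in graphical models, are not covered.

\begin{thebibliography}{99}
\bibitem[Akaike(1974)]{Akaike}
\textsc{Akaike, H.} (1974). A new look at the statistical model identification. \textit{IEEE Transactions on Automatic Control}, \textbf{19}, 716--723.

\bibitem[Barron and Sheu(1991)]{BS}
\textsc{Barron, A. R.} \& \textsc{Sheu, C.-H.} (1991). Approximation of density functions by sequences of exponential families. \textit{The Annals of Statistics}, \textbf{19}, 1347--1369.

\bibitem[{Barthelm\'e and Chopin(2015)}]{BC}
\textsc{Barthelm\'e, S.} \& \textsc{Chopin, N.} (2015). The Poisson transform for unnormalised statistical models. \textit{Statistics and Computing}, \textbf{25}, 767--780.

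\bibitem[Beran(1979)]{Beran}
\textsc{Beran, R.} (1979). Exponential models for directional data. \textit{The Annals of Statistics}, \textbf{7}, 1162--1178.

\bibitem[Castellan(2003)]{Castellan}
\textsc{Castellan, G.} (2003). Density estimation via exponential model selection. \textit{IEEE Transactions on Information Theory}, \textbf{49}, 2052--2060.

\bibitem[Cavalier and Golubev(2006)]{CG}
\textsc{Cavalier, L.} \& \textsc{Golubev, Yu.} (2006). Risk hull method and regularization by projections of ill-posed inverse problems. \textit{The Annals of Statistics}, \textbf{34}, 1653--1677.

\bibitem[Ciarlet(1978)]{Ciarlet}
\textsc{Ciarlet, P. G.} (1978). \textit{The Finite Element Method for Elliptic Problems}. Amsterdam: North-Holland.

\bibitem[Cohen and Welling(2015)]{CW}
\textsc{Cohen, T. S.} \& \textsc{Welling, M.} (2015). Harmonic exponential families on manifolds. In \textit{Proceedings of the 32nd International Conference on Machine Learning}.

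\bibitem[Comte and Marie(2021)]{CM}
\textsc{Comte, F.} \& \textsc{Marie, N.} (2021). On a projection estimator of the regression function derivative. arXiv:2106.13293.

\bibitem[Efromovich(1998)]{Efromovich}
\textsc{Efromovich, S.} (1998). Simultaneous sharp estimation of functions and their derivatives. \textit{The Annals of Statistics}, \textbf{26}, 273--278.

\bibitem[Fan et al.(2026)]{Fan}
\textsc{Fan, X.}, \textsc{Feng, R.}, \textsc{Leng, C.} \& \textsc{Wu, W.} (2026). Weighted score matching on bounded domains: nonparametric density estimation and interaction graph recovery. arXiv:2610.39335.

\bibitem[{Gutmann and Hyv\"arinen(2012)}]{GH}
\textsc{Gutmann, M. U.} \& \textsc{Hyv\"arinen, A.} (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. \textit{Journal of Machine Learning Research}, \textbf{13}, 307--361.

\bibitem[{Hyv\"arinen(2005)}]{H}
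\textsc{Hyv\"arinen, A.} (2005). Estimation of non-normalized statistical models by score matching. \textit{Journal of Machine Learning Research}, \textbf{6}, 695--709.

\bibitem[Klein and Rio(2005)]{KR}
\textsc{Klein, T.} \& \textsc{Rio, E.} (2005). Concentration around the mean for maxima of empirical processes. \textit{The Annals of Probability}, \textbf{33}, 1060--1077.

\bibitem[Klopp and Noskov(2026)]{KN}
\textsc{Klopp, O.} \& \textsc{Noskov, F.} (2026). Density estimation on compact manifolds under intrinsic spectral block variation. arXiv:2608.12637.

\bibitem[Koehler et al.(2022)]{KHR}
\textsc{Koehler, F.}, \textsc{Heckett, A.} \& \textsc{Risteski, A.} (2022). Statistical efficiency of score matching: the view from isoperimetry. arXiv:2210.00726.

\bibitem[Mardia et al.(2016)]{MKL}
\textsc{Mardia, K. V.}, \textsc{Kent, J. T.} \& \textsc{Laha, A. K.} (2016). Score matching estimators for directional distributions. arXiv:1604.08470.

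\bibitem[Matsuda et al.(2021)]{MUH}
\textsc{Matsuda, T.}, \textsc{Uehara, M.} \& \textsc{Hyv\"arinen, A.} (2021). Information criteria for non-normalized models. \textit{Journal of Machine Learning Research}, \textbf{22}. arXiv:1905.05976.

\bibitem[Miyatake(2026)]{Miyatake}
\textsc{Miyatake, B.} (2026). Approximation families and the statistical efficiency of denoising score matching. arXiv:2610.36205.

\bibitem[Nagai and Yano(2026)]{NY}
\textsc{Nagai, M.} \& \textsc{Yano, K.} (2026). The geometry of Stein's method of moments: a canonical decomposition via score matching. arXiv:2603.12843.

\bibitem[Riou-Durand and Chopin(2018)]{RC}
\textsc{Riou-Durand, L.} \& \textsc{Chopin, N.} (2018). Noise contrastive estimation: asymptotic properties, formal comparison with MC-MLE. \textit{Electronic Journal of Statistics}, \textbf{12}, 3473--3518.

\bibitem[Shibata(1981)]{Shibata}
\textsc{Shibata, R.} (1981). An optimal selection of regression variables. \textit{Biometrika}, \textbf{68}, 45--54.

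\bibitem[Sriperumbudur et al.(2017)]{Sri}
\textsc{Sriperumbudur, B.}, \textsc{Fukumizu, K.}, \textsc{Gretton, A.}, \textsc{Hyv\"arinen, A.} \& \textsc{Kumar, R.} (2017). Density estimation in infinite dimensional exponential families. \textit{Journal of Machine Learning Research}, \textbf{18}. arXiv:1312.3516.

\bibitem[Taylor(2011)]{Taylor}
\textsc{Taylor, M. E.} (2011). \textit{Partial Differential Equations I--III}, 2nd ed. New York: Springer.

\bibitem[Uehara et al.(2020)]{Uehara}
\textsc{Uehara, M.}, \textsc{Kanamori, T.}, \textsc{Takenouchi, T.} \& \textsc{Matsuda, T.} (2020). A unified statistically efficient estimation framework for unnormalized models. In \textit{Proceedings of the 23rd International Conference on Artificial Intelligence and Statistics}.
\end{thebibliography}
\end{document}
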